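# AN INTERIOR EXCLUSION PRINCIPLE FOR NON CONVEX TOTAL VARIATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizers of $\int|Du|+\int(g(u)-fu)$ are known to avoid an interval $(a,b)$ on which $g$ lies strictly above its chord, provided the Dirichlet data avoid it too. We ask how far the forbidden values can travel into the domain when the data are arbitrary. For the Euclidean total variation, in any dimension $N\ge2$ and for bounded $f$, we prove that they stop at a finite distance from the boundary if $g$ leaves its chord at least linearly at $a$ and $b$. This distance depends neither on the domain nor on the data. It grows at most logarithmically with $\|f\|_\infty$, and the leading constant in our bound is attained by the double obstacle potential. For a component of $\{g>g^{**}\}$ the linear detachment is also necessary. The result fails for a crystalline norm. The proof rests on an estimate for the calibrations of two nested sets of bounded mean curvature, which holds across their singular points.

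**Keywords:** exclusion principle, total variation, calibrations, free boundaries, dead cores

**Mathematics Subject Classification:** 49Q20, 49J45, 35R35

**Contents**

1. Introduction
2. Interior exclusion principle and main results
3. Proof of the interior exclusion principle
4. Counterexamples
5. Application to multiphase and double well problems

Appendix A. Proof of the thin layer Theorem

## 1. Introduction

This paper concerns the values taken by minimizers of energies of the form
$$\int_\Omega|Du|+\int_\Omega\big(g(u)-f(x)u\big)\,dx, \tag{1.1}$$
where $\Omega\subset\mathbb R^N$, $f$ is bounded, and $g$ is lower semicontinuous and non convex. Visintin [17] found that such problems obey an *exclusion principle*: minimizers skip the intervals on which $g$ exceeds its convex envelope $g^{**}$. Bouchitté and Phan [5] proved this for Dirichlet and mixed problems, with a general one homogeneous gradient term, using the duality theory of [4]. They deduced that $g$ may be replaced by $g^{**}$. Their theorem requires the boundary data to avoid $Z=\{g>g^{**}\}$, and [5, Example 4.1] shows that this condition cannot be dropped.

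Suppose that the data do enter $Z$. *How far into $\Omega$ can the forbidden values travel?*

Let $(a,b)$ be a component of $Z$. Let $\gamma\geq 0$ be the largest constant such that $g-g^{**}\ge\gamma\,\frac{(t-a)(b-t)}{b-a}$ on $(a,b)$. We prove that a penetration depth independent of the domain and of the data exists, for all bounded sources, exactly when $\gamma>0$. Beyond this depth the set $\{a<u<b\}$ is Lebesgue negligible. For large sources the depth is at most
$$(1+o(1))\,\frac{2(N-1)}{\gamma}\,\log\|f\|_\infty ,$$
and the constant $2(N-1)$ cannot be lowered. Unlike the global principle of [5], this one depends on the norm: for the $\ell^1$ total variation in the plane, a bounded source can carry a forbidden phase to infinite distance.

The proof has two parts. First we trap the forbidden set between two nested calibrated sets whose prescribed curvatures differ by $\gamma$. No regularity of $g$ is needed for this. The comparison argument for prescribed curvature problems [1], localized in the spirit of the integral estimates of [8], then shows that the volume of the layer between them decays exponentially.

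The second and main part is to show that a thin layer closes up. The infiltration theorem for immiscible fluids [13] does not apply, because it needs a strict triangle inequality between surface tensions, and for the total variation this inequality is an equality. The relevant model is the non degeneracy of the obstacle problem [6], applied to the gap between two membranes (see [15, 7] for that problem). Here, however, the source is only measurable, so it may act differently on the two membranes, and for $N\ge8$ the membranes need not be graphs. We prove instead that the two calibrations nearly agree on most of the layer. Near singular points we iterate over scales a linearization argument borrowed from Simon's strict maximum principle [16], which uses the Harnack inequality of Bombieri and Giusti [3].

The results are stated in Section 2. The upper bound is proved in Section 3, except for the thin layer estimate, which occupies the Appendix. Section 4 gives the examples showing optimality, and Section 5 returns to the potentials of [5].

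## 2. Interior exclusion principle and main results

Let $N\ge2$ and $n=N-1$. Let $\Omega\subset\mathbb R^N$ be open, possibly unbounded, and set
$$\Omega_R:=\{x\in\Omega:\ \operatorname{dist}(x,\mathbb R^N\setminus\Omega)>R\}.$$
We assume throughout:

**(H1)** $g:\mathbb R\to(-\infty,+\infty]$ is lower semicontinuous, not identically $+\infty$, and $g(t)/|t|\to+\infty$ as $|t|\to\infty$.

**(H2)** $f\in L^\infty(\Omega)$.

Write $\mathcal F_g(u;V)$ for the energy (1.1) on an open set $V\Subset\Omega$. A function $u\in BV_{\rm loc}(\Omega)$ with $g(u)\in L^1_{\rm loc}(\Omega)$ is a *local minimizer* if $\mathcal F_g(u;V)\le\mathcal F_g(w;V)$ whenever $w\in BV(V)$ and $\{w\ne u\}\Subset V\Subset\Omega$.

Every finite energy solution of the relaxed problem $(\mathcal P_g)$ of [5], with the Euclidean norm, is a local minimizer, whatever the boundary conditions. Conversely, a local minimizer solves the relaxed Dirichlet problem on each Lipschitz domain $\Omega'\Subset\Omega$, with its outer trace as datum.

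Let $a<b$ belong to $\operatorname{dom}g$. Let $\ell$ be the affine function equal to $g$ at $a$ and $b$, let $m$ be its slope, and put $W=g-\ell$. Define
$$\gamma:=\inf_{a<t<b}\frac{(b-a)\,W(t)}{(t-a)(b-t)},\qquad \sigma:=\sup_{t\notin(a,b)}\frac{\max\{-W(t),0\}}{\max\{|t-a|,|t-b|\}}. \tag{2.1}$$
By (H1), $\sigma$ is finite. The condition $\gamma>0$ means that $W>0$ on $(a,b)$ and that $W$ grows at least linearly from both endpoints. If $\gamma=+\infty$, then $g=+\infty$ on $(a,b)$, and this interval is avoided in all of $\Omega$.

The set $Z=\{g>g^{**}\}$ is open. Each of its components is a bounded interval $(a,b)$ with endpoints in $\operatorname{dom}g$, on which $g^{**}=\ell$ (compare [5, Lemma 2.3]). For such an interval $W\ge0$ on $\mathbb R$, so that $\sigma=0$.

**Theorem 2.1.** *There is a constant $C_N$, depending only on $N$, with the following property. Assume (H1), (H2) and $0<\gamma<+\infty$, and set*
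$$\mu:=e+\frac{\|f-m\|_\infty+\sigma}{\gamma},\qquad R:=\frac{2(N-1)\log\mu+2N\log\log\mu+C_N}{\gamma}. \tag{2.2}$$
*Then every local minimizer satisfies $u\notin(a,b)$ a.e. in $\Omega_R$.*

To discuss optimality we use the double obstacle potential
$$g_0(t)=t(1-t)\ \text{ on }[0,1],\qquad g_0=+\infty\ \text{ elsewhere}.$$
Here $Z=(0,1)$, $\gamma=1$ and $m=\sigma=0$. Let $R^*(\lambda)$ be the infimum of the $R$ such that $u\notin(0,1)$ a.e. in $\Omega_R$, for all $\Omega$, all $f$ with $\|f\|_\infty\le\lambda$, and all local minimizers $u$ of $\mathcal F_{g_0}$.

**Theorem 2.2.**

- *(i) Let $(a,b)$ be a component of $Z$ and let $R>0$ satisfy $\gamma R<N$. For $f\equiv m$, some constant in $(a,b)$ is a local minimizer in the ball $B_R$. In particular there is no finite penetration depth if $\gamma=0$.*
- *(ii) For the potential $g_0$,* $\displaystyle\lim_{\lambda\to\infty}R^*(\lambda)/\log\lambda=2(N-1)$.
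- *(iii) Let $N=2$ and $g=g_0$, and replace $|Du|$ by $|D_1u|+|D_2u|$. In the half plane $\{x_1<0\}$ there are a source with $\|f\|_\infty\le3/2$ and a local minimizer equal to $1/2$ on $\{0<x_2<e^{x_1}\}$.*

When $\gamma=0$, only values close to the endpoints can travel far.

**Corollary 2.3.** *Under (H1) and (H2), for every compact $J\subset Z$ there is $R<\infty$, depending only on $N$, $g$, $J$ and $\|f\|_\infty$, such that every local minimizer avoids $J$ a.e. in $\Omega_R$. In particular, local minimizers in $\mathbb R^N$ avoid $Z$ a.e.*

*Proof.* We may assume that $J$ is an interval inside a component $(a,b)$ of $Z$. Let $W_\varepsilon=W-\varepsilon(t-a)(b-t)$ on $[a,b]$, and $W_\varepsilon=+\infty$ elsewhere. For small $\varepsilon>0$ we have $W_\varepsilon>0\ge W_\varepsilon^{**}$ on $J$. Hence $J$ lies in a component $(a',b')$ of $\{W_\varepsilon>W_\varepsilon^{**}\}$.

On $[a',b']$ the function $W_\varepsilon$ lies above its chord, so $g$ exceeds its own chord by at least $\varepsilon(t-a')(b'-t)$. Apply Theorem 2.1 to $(a',b')$. $\square$

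We also obtain a convex relaxation principle with no condition on the boundary data.

**Corollary 2.4.** *Assume (H1), (H2), and that $Z$ has finitely many components $(a_i,b_i)$, each with $\gamma_i>0$. Let $R$ be the largest of the depths (2.2), taken to be $0$ when $\gamma_i=+\infty$. Then every local minimizer of $\mathcal F_g$ in $\Omega$ avoids $Z$ a.e. in $\Omega_R$, and is a local minimizer of $\mathcal F_{g^{**}}$ in $\Omega_R$.*

*Proof.* The first claim follows from Theorem 2.1. For the second we use thresholding, as in [10]. For $s\in(0,1)$, let $T_s$ be the identity outside $Z$. On $(a_i,b_i)$ let $T_s(t)=a_i$ if $t\le a_i+s(b_i-a_i)$, and $T_s(t)=b_i$ otherwise. Then
$$\int_0^1T_s(t)\,ds=t,\qquad \int_0^1g(T_s(t))\,ds=g^{**}(t).$$
Together with the coarea formula, this gives $\int_0^1\mathcal F_g(T_sw;V)\,ds=\mathcal F_{g^{**}}(w;V)$.

If $w$ is a competitor for $u$ in $V\Subset\Omega_R$, then so is $T_sw$ for a.e. $s$, because $T_su=u$ in $V$. Hence $\mathcal F_{g^{**}}(u;V)=\mathcal F_g(u;V)\le\mathcal F_{g^{**}}(w;V)$. $\square$

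**Remark 2.5.** We do not know whether the term $\log\log\mu$ in (2.2) is needed. Smooth anisotropies, and crystalline norms with $f=0$, are not treated here.

## 3. Proof of the interior exclusion principle

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $N$. Inclusions are understood up to negligible sets.

**Calibrated sets.** Let $U$ be open and let $\xi\in L^\infty(U;\mathbb R^N)$ satisfy $|\xi|\le1$ and $\operatorname{div}\xi\in L^\infty(U)$. By mollification, every set $G$ of locally finite perimeter satisfies
$$\int_G\operatorname{div}(\varphi\xi)\,dx\le\int\varphi\,d|D\mathbf 1_G|\qquad\text{for all }\varphi\in \operatorname{Lip}_c(U),\ \varphi\ge0. \tag{3.1}$$
Given $\Lambda>0$, we say that $G$ is *$\Lambda$-calibrated by $\xi$ in $U$* if $|\operatorname{div}\xi|\le\Lambda$ and (3.1) is an equality for all such $\varphi$. The complement of $G$ is then $\Lambda$-calibrated by $-\xi$.

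The following thin layer estimate is proved in the Appendix.

**Theorem 3.1.** *There are $c,C,\alpha>0$, depending only on $N$, with the following property. Let $E\subset F$ be $1$-calibrated in $U$ by $\xi$ and $\zeta$ respectively, and put $L=F\setminus E$. Let $0<s\le1$, and let $A$ be a Borel set whose open $s$-neighbourhood $A_s$ lies in $U$. If $|L\cap A_s|\le c\,s^{N+1}$, then*
$$\int_{L\cap A}|\xi-\zeta|\,dx\le C\,|L\cap A_s|^{1+\alpha}.$$

The next two lemmas construct calibrated sets and compare them with $u$. The first is standard; see [1, 2].

**Lemma 3.2.** *Let $B$ be a ball, $M>0$, and $k\in L^\infty(B)$ with $|k|\le M$. There is a set $G\subset B$, $2M$-calibrated in $\mathbb R^N$ by a field $\xi$, such that*
$$\operatorname{div}\xi<k\ \text{ a.e. in }G,\qquad\operatorname{div}\xi\ge k\ \text{ a.e. in }B\setminus G.$$

*Proof.* Put $p=(k+M)\mathbf 1_B$, and let $w$ minimize $\int|Dw|+\frac12\int(w-p)^2$ on $L^2(\mathbb R^N)$. By truncation, $0\le w\le2M$. The Euler equation [2] provides a field with
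$$|\xi|\le1,\qquad\operatorname{div}\xi=p-w,\qquad\int w\operatorname{div}\xi=\int|Dw|.$$
For sets of finite measure, (3.1) extends to bounded Lipschitz $\varphi\ge0$. The coarea formula therefore gives $P(\{w>t\})=\int_{\{w>t\}}\operatorname{div}\xi$ for a.e. $t>0$. By lower semicontinuity as $t\downarrow M$, the same identity holds for $G=\{w>M\}$. Adding the inequalities (3.1) for $\varphi$ and $\sup\varphi-\varphi$ shows that both are equalities. So $G$ is $2M$-calibrated.

On $G\setminus B$ we have $\operatorname{div}\xi<-M$. Since $B$ is convex,
$$P(G)\le P(G\cap B)-M|G\setminus B|\le P(G)-M|G\setminus B|.$$
Thus $G\subset B$. Finally, $\operatorname{div}\xi=k+M-w$ in $B$, which gives the two inequalities. $\square$

**Lemma 3.3.** *Let $u$ be a local minimizer. Let $a\in\operatorname{dom}g$ be such that $(g(t)-g(a))/(t-a)$ is bounded below for $t>a$. If $G\Subset\Omega$ is calibrated by $\xi$ in $\mathbb R^N$, then*
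$$\int_{G\cap\{u>a\}}\Big(\frac{g(u)-g(a)}{u-a}-f-\operatorname{div}\xi\Big)\,dx\le0.$$

*Proof.* We may assume $a=0$ and $g(0)=0$. Fix an open set $V$ with $G\Subset V\Subset\Omega$, and compute all perimeters in $V$. Put $U_t=\{u>t\}$ and, for a.e. $t>0$,
$$\Theta(t):=P(U_t\setminus G)-P(U_t)+\int_{U_t\cap G}f.$$
By submodularity, $P(U_t\setminus G)+P(G\setminus U_t)\le P(U_t)+P(G)$. Also $P(G)=\int_G\operatorname{div}\xi$ and $P(G\setminus U_t)\ge\int_{G\setminus U_t}\operatorname{div}\xi$. Hence
$$-P(U_t)-\|f\|_\infty|U_t\cap G|\le\Theta(t)\le\int_{U_t\cap G}(f+\operatorname{div}\xi). \tag{3.2}$$
In particular $\Theta\in L^1(0,\infty)$.

For $s>0$ with $P(U_s)<\infty$, let $u_s=0$ on $G\cap\{0<u\le s\}$ and $u_s=u$ elsewhere. Only the levels $0\le t<s$ are modified, and for these $\{u_s>t\}=(U_t\setminus G)\cup U_s$. By submodularity again,
$$P(\{u_s>t\})\le P(U_t\setminus G)+P(U_s)-P(U_s\setminus G).$$
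The coarea formula and the minimality of $u$ give
$$\int_{G\cap\{0<u\le s\}}g(u)\,dx\le\int_0^s\big(\Theta(t)-\Theta(s)\big)\,dt=-s^2\,\frac{d}{ds}\Big(\frac1s\int_0^s\Theta\Big)$$
for a.e. $s>0$. Divide by $s^2$ and integrate over $(\varepsilon,\infty)$. By Fubini's theorem,
$$\int_{G\cap\{u>0\}}\frac{g(u)}{\max\{u,\varepsilon\}}\,dx\le\frac1\varepsilon\int_0^\varepsilon\Theta(t)\,dt.$$
Let $\varepsilon\to0$, using Fatou's lemma on the left and (3.2) on the right. $\square$

**Proof of Theorem 2.1.** Replacing $(g,f)$ by $(W,f-m)$ changes the energy by a constant, so we assume $g=W$ and $m=0$. The function $u(\rho\,\cdot)$ is a local minimizer for $\rho g$ and $\rho f(\rho\,\cdot)$. This dilation multiplies $\gamma$ by $\rho$ and preserves $\mu$. We may therefore assume that $2\gamma\mu=1$.

Take a point of $\Omega_R$ as origin, so that $B:=B_R\Subset\Omega$. It suffices to prove that $u\notin(a,b)$ a.e. in $B_{1/\gamma}$.

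*Step 1: trapping the forbidden set.* Define
$$\kappa(t)=-\sigma\ \ (t\le a),\qquad \kappa(t)=\gamma\,\frac{t-a}{b-a}\ \ (a<t<b),\qquad\kappa(t)=\gamma+\sigma\ \ (t\ge b),$$
and put $k=f+\kappa(u)$. Both $|k|$ and $|\gamma-k|$ are at most $\gamma\mu=1/2$. By (2.1),
$$\gamma-k\le\frac{g(u)}{u-a}-f\ \text{ on }\{u>a\},\qquad k\le\frac{g(u)}{b-u}+f\ \text{ on }\{u<b\}. \tag{3.3}$$
Let $(E,\xi)$ and $(H,\xi')$ be given by Lemma 3.2, with $M=1/2$, for $k$ and $\gamma-k$ respectively.

On $H$ we have $\operatorname{div}\xi'<\gamma-k$. By (3.3), the integrand of Lemma 3.3 is positive on $H\cap\{u>a\}$. Hence $H\subset\{u\le a\}$. The same argument for $-u$, with potential $g(-\,\cdot)$, source $-f$ and level $-b$, gives $E\subset\{u\ge b\}$.

Put $F=\mathbb R^N\setminus H$, $\zeta=-\xi'$ and $L=F\setminus E$. Then $E\subset F$ are $1$-calibrated by $\xi$ and $\zeta$, and
$$B\cap\{a<u<b\}\subset L,\qquad\operatorname{div}(\xi-\zeta)\ge\gamma\ \text{ a.e. in }L\cap B.$$
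Let $\eta\in\operatorname{Lip}_c(B)$, $\eta\ge0$. By (3.1) and its equality cases,
$$\int_F\operatorname{div}\big(\eta(\xi-\zeta)\big)\le0\le\int_E\operatorname{div}\big(\eta(\xi-\zeta)\big).$$
Subtracting, we obtain
$$\gamma\int_L\eta\le\int_L|\xi-\zeta|\,|\nabla\eta|. \tag{3.4}$$

*Step 2: exponential decay.* Let $\beta(r)=|L\cap B_r|$. Since $|\xi-\zeta|\le2$, radial functions $\eta$ in (3.4) give $\gamma\beta\le2\beta'$ a.e. in $(0,R)$. Hence $\beta(r)\le|B_1|R^Ne^{-\gamma(R-r)/2}$.

Take $C_N>3$ and set $r_0=3/\gamma$. By (2.2) we have $\gamma R\le(4N+C_N)\log\mu$. As $1/\gamma=2\mu$, it follows that
$$\gamma\beta(r_0)\le|B_1|(2\mu)^{N-1}(\gamma R)^Ne^{(3-\gamma R)/2}\le2^{N-1}|B_1|\,(4N+C_N)^Ne^{(3-C_N)/2}=:\varepsilon_0.$$
We can make $\varepsilon_0$ as small as we wish by choosing $C_N$ large.

*Step 3: extinction.* Set
$$r_{j+1}=r_j-2^{-j}/\gamma,\qquad s_j=2^{-j}/3,\qquad y_j=\gamma\beta(r_j).$$
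The shell $B_{r_j}\setminus B_{r_{j+1}}$ contains $\lfloor1/\gamma\rfloor\ge1/(2\gamma)$ disjoint concentric open shells of width $3s_j$. One of them meets $L$ in volume at most $2y_j$. Let $A$ be its middle third, and let $\eta$ be the radial function decreasing linearly from $1$ to $0$ across $A$. By (3.4) and Theorem 3.1,
$$y_{j+1}\le C\,2^j\,y_j^{1+\alpha}\qquad\text{provided that }2y_j\le c\,s_j^{N+1}.$$
Let $Q=\max\{2^{N+1},2^{1/\alpha}\}$. If $\varepsilon_0$ is small enough, depending only on $N$, induction gives $y_j\le\varepsilon_0Q^{-j}$ for all $j$. Since $r_j\downarrow1/\gamma$, we conclude that $\beta(1/\gamma)=0$. $\square$

## 4. Counterexamples

The three examples of this section prove the three parts of Theorem 2.2.

**Example 4.1** (Constant minimizers). Let $(a,b)$ be a component of $Z$, let $f\equiv m$, and suppose $\lambda:=N/R>\gamma$. By (2.1) there is $t_0\in(a,b)$ with $W(t_0)<\lambda\min\{t_0-a,b-t_0\}$.

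Let $t_1$ minimize $W(t)+\lambda|t-t_0|$ over $\mathbb R$. Since $W\ge0$, we have $\lambda|t_1-t_0|\le W(t_0)$, so $t_1\in(a,b)$. By the triangle inequality, $W(t)+\lambda|t-t_1|\ge W(t_1)$ for all $t$.

If $w-t_1$ has compact support in $B_R$, integration by parts against $x/R$ gives $\int|Dw|\ge\lambda\int|w-t_1|$. So $u\equiv t_1$ is a local minimizer in $B_R$. This proves (i).

The other two examples use a converse to Step 1 above.

**Lemma 4.2.** *Let $h$ be a norm, and let $E\subset F$ have locally Lipschitz boundaries in $\Omega$, with outer normals $\nu_E,\nu_F$. Let $\xi,\zeta$ be locally Lipschitz fields with values in the dual unit ball, such that*
$$\xi\cdot\nu_E=h(\nu_E)\ \text{ on }\partial E,\qquad\zeta\cdot\nu_F=h(\nu_F)\ \text{ on }\partial F,\qquad\operatorname{div}(\xi-\zeta)=\mathbf 1_{F\setminus E}.$$
*Put $f=\operatorname{div}\zeta+\frac12$ in $F$ and $f=\operatorname{div}\xi-\frac12$ outside $F$. Then $u=\frac12(\mathbf 1_E+\mathbf 1_F)$ is a local minimizer of $\int h(Du)+\int(g_0(u)-fu)$.*

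*Proof.* A competitor $w$ of finite energy in $V$ takes values in $[0,1]$. Write $w_1=\min\{w,\frac12\}$ and $w_2=w-w_1$, and likewise for $u$. Then $g_0(w)\ge\frac12(w_1-w_2)$, with equality for $u$. By the coarea formula,
$$h(Dw)=h(Dw_1)+h(Dw_2)\ge-\zeta\cdot Dw_1-\xi\cdot Dw_2,$$
again with equality for $u$. After an integration by parts, the energy of $w$ minus that of $u$ is at least
$$\int_V(w_1-u_1)\big(\operatorname{div}\zeta+\tfrac12-f\big)+\int_V(w_2-u_2)\big(\operatorname{div}\xi-\tfrac12-f\big).$$
This equals $\int_{V\setminus F}w_1+\int_{V\cap E}(\frac12-w_2)\ge0$. $\square$

**Example 4.3** (A horn of logarithmic length). Fix $\varepsilon\in(0,\frac12)$ and define
$$p(s)=\min\Big\{1,\frac{|1-s|}{\varepsilon}\Big\},\qquad\bar p=n\int_0^1p(s)s^{n-1}ds,\qquad q(s)=s^{-n}\int_0^s\Big(1-\frac{p(t)}{\bar p}\Big)t^{n-1}dt.$$
Then $1-n\varepsilon\le\bar p\le1$. The function $q$ is Lipschitz on $[0,1]$, is constant near $0$, and vanishes at $1$. Hence $|q|\le C_\varepsilon p$ on $[0,1]$.

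Write $x=(x_1,x')$. For a small $\varrho_0>0$ put
$$\omega=\frac1{(2-\varepsilon)\bar p},\qquad\varrho(x_1)=\varrho_0\,(\cosh\omega x_1)^{1/n},\qquad s=\frac{|x'|}{\varrho(x_1)}.$$
Take $E=\emptyset$ and $F=\{s<1\}$. Define a locally Lipschitz field by $Y=0$ outside $F$ and
$$Y=(2-\varepsilon)\tanh(\omega x_1)\,p(s)\Big(1,\frac{\varrho'}{\varrho}x'\Big)+q(s)\,(0,x')\qquad\text{in }F.$$
The field $(1,\varrho'x'/\varrho)$ is tangent to the level sets of $s$ and has divergence $\omega\tanh(\omega x_1)$. So the two terms of $Y$ have divergences $p/\bar p$ and $1-p/\bar p$. Thus $\operatorname{div}Y=\mathbf 1_F$.

Moreover $|Y|\le(2-\varepsilon+C_\varepsilon\varrho)\,p(s)$. Hence there is $c_\varepsilon\in(0,1)$, independent of $\varrho_0$, such that $|Y|\le2p(s)$ in the slab $\Omega=\{\varrho(x_1)<c_\varepsilon\}$. Set
$$z=(1-p(s))\frac{\nabla s}{|\nabla s|},\qquad\xi=z+\tfrac12Y,\qquad\zeta=z-\tfrac12Y.$$
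In $\Omega$ we have $|\xi|,|\zeta|\le1$, and $\zeta=\nu_F$ on $\partial F$. By Lemma 4.2, $\frac12\mathbf 1_F$ is a local minimizer in $\Omega$.

The field $z$ is supported in $\{|1-s|\le\varepsilon\}$, and $\varrho\nabla s=(-s\varrho',x'/|x'|)$ with $\varrho'$ and $\varrho''$ bounded by $C_\varepsilon$ in $\Omega$. Therefore $|\operatorname{div}z|\le C_\varepsilon/\varrho_0$, and $\|f\|_\infty\le C'_\varepsilon/\varrho_0$.

For large $\lambda$ choose $\varrho_0=C'_\varepsilon/\lambda$. The minimizer equals $\frac12$ near the origin, and the half width of $\Omega$ is at least $\frac n\omega\log(c_\varepsilon/\varrho_0)$. Hence
$$\liminf_{\lambda\to\infty}\frac{R^*(\lambda)}{\log\lambda}\ge n(2-\varepsilon)(1-n\varepsilon).$$
Letting $\varepsilon\to0$ and using Theorem 2.1, we obtain (ii).

**Example 4.4** (An infinite cusp for a crystalline norm). Let $h(z)=|z_1|+|z_2|$, whose dual ball is $[-1,1]^2$. In $\Omega=\{x_1<0\}$ take $E=\{x_2<0\}$ and $F=\{x_2<e^{x_1}\}$. Let $s$ be the function $x_2e^{-x_1}$ truncated to $[0,1]$, and set
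$$\xi=(1-2s,\ 1),\qquad\zeta=\big(-1,\ 1-e^{x_1}s(1-s)\big).$$
Both fields take values in $[-1,1]^2$. We have $\xi=(1,1)$ on $\partial E$ and $\zeta=(-1,1)$ on $\partial F$, so the boundary conditions of Lemma 4.2 hold. Moreover
$$\operatorname{div}\xi=2s\,\mathbf 1_{F\setminus E},\qquad\operatorname{div}\zeta=(2s-1)\mathbf 1_{F\setminus E}.$$
Lemma 4.2 applies with $|f|\le\frac32$. This proves (iii).

## 5. Application to multiphase and double well problems

**5.1. Multiphase problems.** Suppose that $\operatorname{dom}g\setminus Z=\{t_1<\dots<t_k\}$ and that $\gamma>0$ on each $(t_i,t_{i+1})$. By Corollary 2.4, whatever the boundary data, a minimizer has the form $\sum_it_i\mathbf 1_{A_i}$ in $\Omega_R$, where the $A_i$ partition $\Omega_R$. It also locally minimizes the convexified energy there.

In the three phases problem of [5, Section 5.1], $f=0$ and $g=\lambda\mathbf 1_{\{t\ne1/2\}}$ on $[0,1]$. Both components of $Z$ have $\gamma=|m|=2\lambda$, so $\mu=e+1$. Hence only the values $0,\frac12,1$ occur at distance greater than $C/\lambda$ from the boundary.

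For the potential of [5, Example 4.1] one has $\gamma=|m|=\lambda$. The failure of exclusion in that example is therefore also confined to a layer of width $C/\lambda$.

**5.2. A smooth double well.** Let $g(t)=(1-t^2)^2$, for which $\gamma=0$ on $Z=(-1,1)$. Every local minimizer satisfies, for every $d>0$,
$$1-u^2\le C\,\frac{\log(2+d\|f\|_\infty)}{d}\qquad\text{a.e. in }\Omega_d. \tag{5.1}$$
Indeed, for $0<\varepsilon\le\frac12$ take $b=-a=\sqrt{1-\varepsilon}$. Then $m=0$ and $W=(b^2-t^2)(1-t^2+\varepsilon)$, so $\gamma=4b\varepsilon$ and $\sigma\le\gamma$. Theorem 2.1 gives $1-u^2\le\varepsilon$ beyond the depth $C\varepsilon^{-1}\log(2+\|f\|_\infty/\varepsilon)$.

This depth is at most $d$ when $\varepsilon=C'd^{-1}\log(2+d\|f\|_\infty)$ with $C'$ large. If this value of $\varepsilon$ exceeds $\frac12$, then (5.1) follows from $1-u^2\le1$.

## Appendix A. Proof of the thin layer Theorem

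### A.1. Background on almost minimizing boundaries

By (3.1), a $\Lambda$-calibrated set $G$ is a $\Lambda$-minimizer:
$$P(G;V)\le P(G';V)+\Lambda|G\triangle G'|\qquad\text{whenever }G\triangle G'\Subset V\Subset U.$$
We use the following facts. For (P1) and (P2), see [14, Chapters 21, 26 and 28].

**(P1)** A $\Lambda$-minimizer has an open representative, which we always use, with $\partial G=\operatorname{spt}|D\mathbf 1_G|$ and $|D\mathbf 1_G|=\mathcal H^n\llcorner\partial G$ in $U$. If $x\in\partial G$, $B_{2r}(x)\subset U$ and $\Lambda r\le1$, then
$$|B_r(x)\cap G|\ge cr^N,\qquad|B_r(x)\setminus G|\ge cr^N,\qquad cr^n\le\mathcal H^n(\partial G\cap B_r(x))\le Cr^n.$$

**(P2)** If $\Lambda_j\to0$, a sequence of $\Lambda_j$-minimizers has a subsequence converging in $L^1_{\rm loc}$ to a perimeter minimizer. The perimeter measures converge weakly, and the boundaries converge locally in the Hausdorff sense. The limit boundary $\Sigma$ is the union of a smooth minimal hypersurface $\operatorname{reg}\Sigma$ and a closed singular set of dimension at most $n-7$. Near a point of $\operatorname{reg}\Sigma$, the boundaries are eventually graphs, bounded in $C^{1,1/4}$ and converging in $C^1$.

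**(P3)** If two nested perimeter minimizers have a common boundary point which is regular for one of them, they coincide near that point. Indeed, a minimizing cone whose boundary lies in a half space is flat [12, Theorem 15.5]. So the point is regular for both, and Hopf's maximum principle applies.

**(P4)** There is $K=K(N)\ge8$ with the following property. Let $\Sigma\ni0$ be the boundary of a perimeter minimizer in $B_K$. Let $\psi\ge0$ be locally Lipschitz and weakly superharmonic on $\operatorname{reg}\Sigma$. Then
$$\int_{\Sigma\cap B_2}\psi\,d\mathcal H^n\le C\inf_{\operatorname{reg}\Sigma\cap B_2}\psi .$$
This is the weak Harnack inequality of [3, Theorem 6]. As in [16], it applies to functions defined only on $\operatorname{reg}\Sigma$, by truncation and because the singular set has zero capacity. Taking $\psi$ locally constant shows that $\operatorname{reg}\Sigma\cap B_2$ lies in a single connected component of $\operatorname{reg}\Sigma$.

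The next lemma quantifies how close a calibration stays to the normal of a graph. Qualitative results of this kind are in [9].

**Lemma A.1.** *In the cylinder $\mathcal C=\{|x'|<2\varrho,\ |x_N|<2\varrho\}$, let $G=\{x_N<\phi(x')\}$ be $\Lambda$-calibrated by $\xi$, where $\phi\in C^1$ and $|\phi|\le\varrho$. Let $\nu=\nu(x')$ be the upward unit normal of the graph. For $0<s\le\varrho/4$,*
$$\int_{\{|x'|<\varrho,\ |x_N-\phi|<s\}}|\xi-\nu|^2\,dx\le C(N,\varrho)\,s^2(s+\Lambda).$$

*Proof.* Vertical variations of the graph give $|\operatorname{div}\nu|\le\Lambda$. So $X=\nu-\xi$ satisfies $|\operatorname{div}X|\le2\Lambda$. Also $X\cdot\nu\ge\frac12|X|^2$, because $|\xi|\le1$. Both $\nu$ and $\xi$ calibrate $G$, hence
$$\int_G\operatorname{div}(\varphi X)=\int_{\mathcal C\setminus G}\operatorname{div}(\varphi X)=0\qquad\text{for }\varphi\in\operatorname{Lip}_c(\mathcal C).$$
Take $\varphi=\eta(x')^2(2s-|x_N-\phi|)_+$, where $0\le\eta\le1$ is a cutoff equal to $1$ for $|x'|\le\varrho$. Let $T=\mathcal C\cap\{|x_N-\phi|<2s\}$. Since $\nabla(x_N-\phi)=\sqrt{1+|\nabla\phi|^2}\,\nu$, the two identities give
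$$\tfrac12\int_T\eta^2|X|^2\le4s\int_T\eta|\nabla\eta||X|+4s\Lambda|T|.$$
We conclude by Young's inequality and $|T|\le C(N,\varrho)s$. $\square$

### A.2. The thickness of the layer across scales

Let $E\subset F$ be $\Lambda$-calibrated in $U$ by $\xi$ and $\zeta$, and let $L=F\setminus E$. Call a ball $B_r(x)$ *admissible* if $x\in\partial F$, $B_{Kr}(x)\subset U$ and $\Lambda r\le1$.

For such a ball, let $\tau(x,r)$ be the least $t\in[0,1]$ such that $\operatorname{dist}(\cdot,E)\le tr$ on at least half of the area of $\partial F\cap B_r(x)$. Put $\tau(x,r)=1$ if there is no such $t$. Define the scale invariant quantity
$$\delta(x,r):=\tau(x,r)+\Lambda r>0.$$
We first note that
$$\tau(x,r)\le Cr^{-N}|L\cap B_{2r}(x)|. \tag{A.1}$$
Indeed, if $0<t<\tau(x,r)$, then $\operatorname{dist}(\cdot,E)>tr$ on a subset of $\partial F\cap B_r(x)$ of area at least $cr^n$. By (P1), a maximal $tr$-separated family in this subset has at least $ct^{-n}$ points. The balls of radius $tr/2$ around these points are disjoint and miss $E$, and each meets $F$ in volume at least $c(tr)^N$. Thus $|L\cap B_{2r}(x)|\ge ctr^N$.

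**Lemma A.2.** *There is $\varepsilon=\varepsilon(N)\in(0,\frac14)$ with the following property. If $B_r(x)$ is admissible and $\delta(x,r)\le\varepsilon$, there are $\rho\in[\varepsilon,\frac14]$ and finitely many points $x_i\in\partial F\cap B_{2r}(x)$, possibly none, such that*
$$\sum_i\rho^N\delta(x_i,\rho r)\le\tfrac14\,\delta(x,r), \tag{A.2}$$
$$\int_{(L\cap B_r(x))\setminus\bigcup_iB_{\rho r}(x_i)}|\xi-\zeta|\le\varepsilon^{-1}r^N\delta(x,r)^2. \tag{A.3}$$

The balls $B_{\rho r}(x_i)$ are again admissible, since $K\ge8$.

*Proof.* Suppose the statement fails for $\varepsilon=1/j$, for all large $j$. After translations and dilations we have counterexamples $E_j\subset F_j$, which are $\Lambda_j$-calibrated by $\xi_j,\zeta_j$ in $B_K$, with
$$0\in\partial F_j,\qquad\Lambda_j\le\delta_j:=\delta_j(0,1)\le1/j.$$
Put $L_j=F_j\setminus E_j$ and $d_j=\operatorname{dist}(\cdot,E_j)$. We pass to subsequences freely. By (P2), the sets converge to perimeter minimizers $E_\infty\subset F_\infty$. Let $\Sigma=\partial F_\infty$, and let $S$ be the compact set of its singular points in $\overline B_1$.

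*Step 1: the limits coincide in $B_2$.* We have $d_j\le\delta_j$ on at least half of $\partial F_j\cap B_1$. Since $\mathcal H^n(S)=0$, a small fixed neighbourhood of $S$ contains less than half of this area for large $j$. So there are points $p_j\in\partial F_j$ with $d_j(p_j)\le\delta_j$ that converge to some $p\in\operatorname{reg}\Sigma\cap\overline B_1$. Moreover $p\in\partial E_\infty$.

Let $\Sigma_0$ be the component of $\operatorname{reg}\Sigma$ containing $p$. By (P3), $\Sigma_0\cap\partial E_\infty$ is open and closed in $\Sigma_0$. Hence $E_\infty=F_\infty$ near every point of $\Sigma_0$. Exchanging the roles of the two sets shows that $\Sigma_0$ is also a component of $\operatorname{reg}\partial E_\infty$.

By (P4), $\operatorname{reg}\Sigma\cap B_2\subset\Sigma_0$. In particular $0\in\partial E_\infty$, and (P4) also gives $\operatorname{reg}\partial E_\infty\cap B_2\subset\Sigma_0$. Thus $D\mathbf 1_{E_\infty}=D\mathbf 1_{F_\infty}$ in $B_2$. As the two sets agree near $p$, they agree in $B_2$.

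*Step 2: the normalized thickness has an integrable limit.* Near a point of $\Sigma_0$, in suitable coordinates, $E_j$ and $F_j$ are the subgraphs of functions $\phi_j\le\psi_j$. Both converge in $C^1$ to the function $\phi$ describing $\Sigma_0$, and their graphs have mean curvature bounded by $\Lambda_j$.

Let $\mathcal A(z)=\sqrt{1+|z|^2}$. The function $v_j=(\psi_j-\phi_j)/\delta_j\ge0$ satisfies weakly
$$|\operatorname{div}(M_j\nabla v_j)|\le2,\qquad M_j=\int_0^1D^2\mathcal A\big((1-t)\nabla\phi_j+t\nabla\psi_j\big)\,dt.$$
The matrices $M_j$ are uniformly elliptic and bounded in $C^{0,1/4}$. By the Harnack and Schauder estimates [11, Theorems 8.17, 8.18 and 8.32], on a smaller disc we have
$$\|v_j\|_{C^{1,1/4}}\le C'(1+\inf v_j), \tag{A.4}$$
where $C'$ depends on the chart but not on $j$. By the $C^1$ convergence, uniformly on that disc,
$$d_j(x',\psi_j(x'))=(1+o(1))\,\delta_j\,v_j(x')/\mathcal A(\nabla\phi(x')).$$

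Since $d_j(p_j)\le\delta_j$ and $\Sigma_0$ is connected, (A.4) along finite chains of charts bounds $v_j$ locally in $C^{1,1/4}$ in every chart. By a diagonal argument, $v_j\to v$ in $C^1_{\rm loc}$ in each chart of a countable atlas. The functions $w=v/\mathcal A(\nabla\phi)$ are the locally uniform limits of $d_j/\delta_j$ on $\partial F_j$. They therefore define a single $C^1$ function $w\ge0$ on $\Sigma_0$.

The linearized minimal surface operator is the Jacobi operator:
$$\operatorname{div}\big(D^2\mathcal A(\nabla\phi)\nabla v\big)=\Delta_\Sigma w+|\mathrm{II}_\Sigma|^2w.$$
The left side is bounded by $2$, so $\Delta_\Sigma w\le2$ weakly. Since $\Delta_\Sigma|x|^2=2n$, the function $w+(K^2-|x|^2)/n$ is nonnegative and superharmonic on $\Sigma_0$. Extend it by zero to the other components of $\operatorname{reg}\Sigma$. By (P4),
$$\int_{\Sigma\cap B_2}w\,d\mathcal H^n<\infty. \tag{A.5}$$

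*Step 3: covering the singular set.* For $0<\rho\le\frac14$, let $\{y_i\}$ be a maximal $\rho/3$-separated subset of $S$. The balls $B_\rho(y_i)$ have overlap at most $C$, and by (P1) there are at most $C\rho^{-n}$ of them. Choose $x_i^j\in\partial F_j$ with $x_i^j\to y_i$. For large $j$, the balls $B_\rho(x_i^j)$ cover the open neighbourhood $S_{\rho/3}$ of $S$.

Let $t$ exceed four times the mean of $w$ on $\Sigma\cap B_\rho(y_i)$. By Chebyshev's inequality, $w<t$ on a compact subset of $\Sigma_0\cap B_\rho(y_i)$ carrying more than three quarters of the area of $\Sigma\cap B_\rho(y_i)$. A minimal hypersurface meets a sphere in an $\mathcal H^n$-null set, so
$$\mathcal H^n(\partial F_j\cap B_\rho(x_i^j))\to\mathcal H^n(\Sigma\cap B_\rho(y_i)).$$
By Step 2, for large $j$ we have $d_j<t\delta_j$ on more than half of $\partial F_j\cap B_\rho(x_i^j)$. Consequently
$$\limsup_j\frac{\rho\,\tau_j(x_i^j,\rho)}{\delta_j}\le C\rho^{-n}\int_{\Sigma\cap B_\rho(y_i)}w\,d\mathcal H^n.$$
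Summing over $i$ and using $\Lambda_j\le\delta_j$, we get
$$\limsup_j\frac1{\delta_j}\sum_i\rho^N\delta_j(x_i^j,\rho)\le C\int_{\Sigma\cap S_\rho}w\,d\mathcal H^n+C\rho^2.$$
By (A.5), the right side tends to $0$ with $\rho$. Fix $\rho$ so that it is less than $\frac14$. Then (A.2) holds for large $j$. If $S$ is empty, we take no balls and $\rho=\frac14$.

*Step 4: the regular part.* The set $(\Sigma\cap\overline B_1)\setminus S_{\rho/3}$ is a compact subset of $\Sigma_0$. Cover it by finitely many small cylinders whose doubles lie compactly in charts of Step 2. By Step 1 and (P2), for large $j$ these cylinders also cover $(L_j\cap B_1)\setminus S_{\rho/3}$.

In each cylinder, $\psi_j-\phi_j$ and its gradient are $O(\delta_j)$. So $L_j$ has volume $O(\delta_j)$ there, and the normals of the two graphs differ by $O(\delta_j)$. Apply Lemma A.1 to $E_j$ and to $F_j$, with $s$ a fixed large multiple of $\delta_j$. It shows that the integral of $|\xi_j-\zeta_j|^2$ over this part of $L_j$ is $O(\delta_j^3)$. By the Cauchy–Schwarz inequality,
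$$\int_{(L_j\cap B_1)\setminus S_{\rho/3}}|\xi_j-\zeta_j|\le C''\delta_j^2,$$
with $C''$ independent of $j$.

For large $j$ we have $j\ge C''$ and $\rho\ge1/j$. Then both (A.2) and (A.3) hold with $\varepsilon=1/j$, a contradiction. $\square$

**Proposition A.3.** *There is $\theta=\theta(N)\in(0,1]$ such that every admissible ball satisfies*
$$\int_{L\cap B_r(x)}|\xi-\zeta|\le C\,r^N\delta(x,r)^{1+\theta}.$$

*Proof.* Choose $\theta\in(0,1]$ with $\varepsilon^{-N\theta}\le2$, and call $r^N\delta(x,r)^{1+\theta}$ the *weight* of $B_r(x)$. If $\delta(x,r)\le\varepsilon$, call the balls of Lemma A.2 its *children*. Otherwise it has no children.

By (A.2), each child satisfies $\delta(x_i,\rho r)\le\varepsilon^{-N}\delta(x,r)$. Using (A.2) once more, the total weight of the children is at most half the weight of the parent.

The integral of $|\xi-\zeta|$ over the part of $L\cap B_r(x)$ not covered by the children is at most $C$ times the weight. This follows from (A.3) if $\delta(x,r)\le\varepsilon$, and from $|\xi-\zeta|\le2$ otherwise.

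Iterating, we obtain the asserted bound, with a constant independent of $k$, for the part of $L\cap B_r(x)$ outside the balls of generation $k$. These balls lie within distance $4^{-k}r$ of $\partial F$. Since $\partial F$ is relatively closed and Lebesgue negligible, we may let $k\to\infty$. $\square$

### A.3. Proof of Theorem 3.1

Here $\Lambda=1$. Put $M=|L\cap A_s|$ and assume $M\le c_0s^{N+1}$, with $c_0=c_0(N)$ small.

Let $x\in A$ be a point of density one of $L$. Let $r=r_x$ be the largest number in $(0,s]$ such that $|L\cap B_r(x)|\ge r^{N+1}$. Then
$$r\le M^{1/(N+1)}\le c_0^{1/(N+1)}s,$$
and we may assume $10Kr\le s$. By maximality,
$$|L\cap B_t(x)|\le t^{N+1}\qquad\text{for }r<t\le s. \tag{A.6}$$

The ball $B_{2r}(x)$ meets $\partial F$. Otherwise it would lie in $F$. Since $x\notin E$, (P1) would then give $|L\cap B_{2r}(x)|=|B_{2r}(x)\setminus E|\ge cr^N$. This contradicts (A.6) when $c_0$ is small.

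Choose $y\in\partial F\cap B_{2r}(x)$. The ball $B_{7r}(y)$ is admissible and contains $B_{5r}(x)$. Since $B_{14r}(y)\subset B_{16r}(x)$, (A.1) and (A.6) give $\delta(y,7r)\le Cr$. By Proposition A.3,
$$\int_{L\cap B_{5r}(x)}|\xi-\zeta|\le Cr^{N+1+\theta}\le CM^{\theta/(N+1)}\,|L\cap B_r(x)|.$$

By Vitali's covering lemma, there is a countable disjoint family of the balls $B_{r_x}(x)\subset A_s$ whose fivefold enlargements cover almost all of $L\cap A$. Summing over this family proves the theorem with $\alpha=\theta/(N+1)$. $\square$
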